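\documentclass[12pt,a4paper,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}

\title[Propagation of chaos in the Hopfield model by convexity]{Increasing Propagation of Chaos for the Hopfield Model:\\ a short proof by convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of L\"owe's theorem that, in the Hopfield model with $N$ spins and $M$ patterns at inverse temperature $\beta<1$, the first $k$ spins are asymptotically independent if $kM/N\to0$. The proof uses the tangent inequality for the Hamiltonian, two symmetries, and Jensen's inequality. It needs no mixture representation, no entropy inequality and no random matrix estimate, and it improves the rate in total variation from $\sqrt{kM/N}$ to $kM/N$. We also give short proofs of L\"owe's three companion theorems on the breakdown of chaos and on the critical temperature. In particular, the breakdown for $\beta<1$ and $k\asymp N$ is extended from $M=o(\sqrt N)$ to $M=o(N)$.
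\end{abstract}

\subjclass[2020]{Primary: 82B05, 82B44. Secondary: 82B20, 60F05}
\keywords{Hopfield model, disordered systems, propagation of chaos, total variation distance, convexity}

\maketitle

\section{Introduction}

A sequence of $N$-particle laws is chaotic if any fixed number of particles become independent as $N\to\infty$. The notion goes back to Kac's work on kinetic theory \cite{Kac}. For mean-field Gibbs measures, Ben Arous and Zeitouni \cite{BAZ} showed that the number $k$ of observed particles may grow with $N$, and called this \emph{increasing} propagation of chaos. In the Curie--Weiss model the admissible growth is now known exactly: it is $k=o(N)$ at high temperature and $k=o(\sqrt N)$ at the critical point \cite{BAZ,JKLM,GLS}. Sharp rates can be found in \cite{JLT}, and in \cite{Lacker} for continuous spins.

Disordered models have been studied less; see \cite{KL} for the random field Curie--Weiss model. For the Hopfield model \cite{PF,Hopfield} with $M$ patterns, L\"owe \cite{Loewe} obtained increasing propagation of chaos for $\beta<1$ under the condition $kM/N\to0$. His proof writes the Gibbs measure as a Hubbard--Stratonovich mixture of product measures and applies Pinsker's inequality to each component. It then compares the $M$-dimensional mixing measure with a Gaussian, on an event where the sample covariance matrix of the patterns has norm close to one. Genovese, Mikulincer and Piana \cite[Section~1.3]{GMP} give a condensed version of this argument, in which log-concavity of the mixing measure replaces the Gaussian comparison. Both versions lead to a bound of order $\sqrt{kM/N}$. By a different method, \cite{GMP} also treats $k=o(\sqrt N)$ for $M$ proportional to $N$, a regime that we do not consider.

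In this note we show that none of these tools is needed for L\"owe's theorem. Because the Hamiltonian is an even convex function of the spins, the $k$-marginal is bounded from below, pointwise, by $1-\delta$ times the uniform measure. Here $\delta$ is, on average, twice the energy carried by $k$ sites. It remains to see that the total energy is of order $M$, and this follows from the annealed partition function.

The plan of distributing a global quantity evenly over the sites is that of \cite{BAZ}, where the quantity is the relative entropy and the tool is Csisz\'ar's inequality \cite{Csiszar}. Permutation invariance of the disorder is also exploited in \cite{GMP}, for the $\chi^2$-distance. The annealed computation is standard, see e.g.\ \cite{Talagrand}. The step that we have not found in earlier work is the pointwise bound in Lemma~\ref{lem:TV}.

\subsection{The Model}

Let $\xi_i^\nu$, $1\le i\le N$, $1\le\nu\le M$, be independent uniform signs, where $M=M(N)$, and put $\xi_i=(\xi_i^1,\dots,\xi_i^M)$. We write $\Pp$ and $\E$ for probability and expectation in these variables. For $\sigma\in\{-1,+1\}^N$ set
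\[
m_N(\sigma)=\frac1N\sum_{i=1}^N\sigma_i\xi_i\in\R^M,
\qquad
U(\sigma)=\frac N2\|m_N(\sigma)\|^2 .
\]
Let $\pi$ be the uniform law on $\{-1,+1\}$, and let $\E_\pi$ denote the average over independent spins with law $\pi$. The Gibbs measure at inverse temperature $\beta>0$ is
\[
\mu_N(\sigma)=\frac{2^{-N}e^{\beta U(\sigma)}}{Z_N(\beta)},
\qquad
Z_N(\beta)=\E_\pi\, e^{\beta U}\ge1 .
\]
Expectation under $\mu_N$ is written $\langle\cdot\rangle$. For $1\le k\le N$, the law of $(\sigma_1,\dots,\sigma_k)$ under $\mu_N$ is $\mu_N^{(k)}$, and $L_N(\tau)=2^k\mu_N^{(k)}(\tau)$ is its density with respect to $\pi^{\otimes k}$. Thus
\begin{equation}\label{eq:TV}
\TV\big(\mu_N^{(k)},\pi^{\otimes k}\big)=2^{-k}\sum_{\tau\in\{-1,+1\}^k}\big(1-L_N(\tau)\big)_+ .
\end{equation}

\subsection{Statement of the results}

The main result is the following quantitative form of \cite[Theorem~1.1]{Loewe}.

\begin{theorem}\label{thm:high}
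Let $0<\beta<1$. For all $N$, $M$ and $k\le N$,
\[
\E\,\TV\big(\mu_N^{(k)},\pi^{\otimes k}\big)\le C_\beta\,\frac{kM}{N},
\qquad
C_\beta=\frac{2\beta}{1-\beta}\log\frac2{1-\beta}.
\]
In particular, $\TV(\mu_N^{(k)},\pi^{\otimes k})\to0$ in $\Pp$-probability whenever $kM/N\to0$.
\end{theorem}

The next three theorems contain the remaining results of \cite{Loewe}.

\begin{theorem}\label{thm:break}
Let $0<\beta<1$. Suppose that $M\to\infty$, $M/N\to0$ and $k/N\to\rho\in(0,1]$. Then $\TV(\mu_N^{(k)},\pi^{\otimes k})\to1$ in $\Pp$-probability.
\end{theorem}

\begin{remark}\normalfont
In \cite{Loewe} this is stated for $M=o(\sqrt N)$, and it is asked there whether that hypothesis can be weakened. Theorem~\ref{thm:break} shows that it can.
\end{remark}

\begin{theorem}\label{thm:crit}
Let $\beta=1$. There is an absolute constant $C$ such that, for all $N$, $M$ and $k\le N$,
\[
\E\,\TV\big(\mu_N^{(k)},\pi^{\otimes k}\big)\le C\,\frac{kM\log(2M)}{\sqrt N}.
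\]
In particular, for fixed $M$ and $k=o(\sqrt N)$ the distance tends to $0$ in $\Pp$-probability.
\end{theorem}

\begin{theorem}\label{thm:critbreak}
Let $\beta=1$, let $M$ be fixed, and suppose that $k/\sqrt N\to c\in(0,\infty)$. Then there is a deterministic $b=b(c,M)>0$ with
\[
\Pp\Big(\TV\big(\mu_N^{(k)},\pi^{\otimes k}\big)\ge b\Big)\longrightarrow1 .
\]
\end{theorem}

\subsection{Outline of the proofs}
The argument has four steps. The first two prove Theorem~\ref{thm:high}, and they occupy Sections~\ref{sec:prelim} and~\ref{sec:high}.

\medskip
\noindent\textit{Step 1: From marginals to the energy.}
We overwrite the first $k$ spins by prescribed values and bound the change in $U$ by its tangent. This controls the expected distance by $(2\beta k/N)\,\E\langle U\rangle$ at every temperature.

\medskip
\noindent\textit{Step 2: From the energy to a single pattern.}
Jensen's inequality bounds $\E\langle U\rangle$ by the annealed partition function at a slightly lower temperature, and this factorizes over the patterns.

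\medskip
\noindent\textit{Step 3: A lower bound on $Z_N$.}
One more use of Jensen's inequality gives a lower bound on $Z_N(\beta)$ that holds for all patterns. Together with a Chernoff bound it yields Theorem~\ref{thm:break}. Together with Steps 1 and 2 it yields Theorem~\ref{thm:crit}.

\medskip
\noindent\textit{Step 4: The critical window.}
Only Theorem~\ref{thm:critbreak} uses the mixture representation. A dilation argument shows that the mixing field is at least of order $N^{-1/4}$ with probability at least $1/3$. This replaces the critical fluctuation theory of \cite{GL}, on which \cite{Loewe} relies.

\section{Preliminaries}\label{sec:prelim}

\subsection{The marginals are controlled by the energy}

\begin{lemma}\label{lem:TV}
For every $\beta>0$,
\[
\E\,\TV\big(\mu_N^{(k)},\pi^{\otimes k}\big)\le\frac{2\beta k}{N}\,\E\langle U\rangle .
\]
\end{lemma}

\begin{proof}
Fix $\tau\in\{-1,+1\}^k$ and let $\sigma^\tau=(\tau_1,\dots,\tau_k,\sigma_{k+1},\dots,\sigma_N)$. The inequality $\|y\|^2-\|x\|^2\ge2(y-x)\cdot x$ gives
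\[
U(\sigma^\tau)-U(\sigma)\ge\sum_{i=1}^k(\tau_i-\sigma_i)\,\xi_i\cdot m_N(\sigma).
\]
The map $\sigma\mapsto\sigma^\tau$ is $2^k$-to-one onto the configurations that begin with $\tau$. Moreover $\langle m_N\rangle=0$, since $\mu_N$ is invariant under $\sigma\mapsto-\sigma$. Hence, by $e^x\ge1+x$,
\[
L_N(\tau)=\sum_\sigma\mu_N(\sigma^\tau)
=\big\langle e^{\beta(U(\sigma^\tau)-U(\sigma))}\big\rangle\ge1-\delta,
\qquad
\delta:=\beta\sum_{i=1}^k\langle\sigma_i\,\xi_i\cdot m_N\rangle .
\]
Averaging over $\tau$ shows that $\delta\ge0$, so the distance \eqref{eq:TV} is at most $\delta$. The $\xi_i$ are i.i.d., so $\E\langle\sigma_i\,\xi_i\cdot m_N\rangle$ is the same for all $i\le N$. Since $\sum_{i=1}^N\sigma_i\,\xi_i\cdot m_N=2U$, we get $\E\delta=(2\beta k/N)\,\E\langle U\rangle$.
\end{proof}

\subsection{The energy is controlled by a single pattern}

Let $\varepsilon_1,\dots,\varepsilon_N$ be independent uniform signs, let $s=N^{-1/2}\sum_{i=1}^N\varepsilon_i$, and let $g$ be a standard Gaussian variable. For $\gamma>0$, the identity $e^{x^2/2}=\E_g\,e^{xg}$ gives
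\begin{equation}\label{eq:z}
z_N(\gamma):=\E\,e^{\gamma s^2/2}=\E_g\cosh^N\big(g\sqrt{\gamma/N}\big).
\end{equation}
As $\cosh y\le e^{y^2/2}$, it follows that
\begin{equation}\label{eq:zbound}
z_N(\gamma)\le\E_g\,e^{\gamma g^2/2}=(1-\gamma)^{-1/2}\qquad\text{for }\gamma<1 .
\end{equation}

\begin{lemma}\label{lem:energy}
For $\gamma>\beta>0$,
\[
(\gamma-\beta)\,\E\langle U\rangle\le M\log z_N(\gamma)-\E\log Z_N(\beta).
\]
\end{lemma}

\begin{proof}
By Jensen's inequality,
\[
(\gamma-\beta)\langle U\rangle\le\log\big\langle e^{(\gamma-\beta)U}\big\rangle=\log Z_N(\gamma)-\log Z_N(\beta).
\]
For fixed $\sigma$, the $M$ coordinates of $\sqrt N\,m_N(\sigma)$ are independent copies of $s$. Hence $\E\log Z_N(\gamma)\le\log\E Z_N(\gamma)=M\log z_N(\gamma)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:high}}\label{sec:high}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
Take $\gamma=(1+\beta)/2$ in Lemma~\ref{lem:energy}. By \eqref{eq:zbound} and $Z_N(\beta)\ge1$,
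\[
\E\langle U\rangle\le\frac{M}{1-\beta}\log\frac2{1-\beta}.
\]
Lemma~\ref{lem:TV} now gives the stated bound, and Markov's inequality gives convergence in probability.
\end{proof}

\section{Loss of chaos for $\beta<1$ --- Proof of Theorem~\ref{thm:break}}

From now on $g$ is a standard Gaussian vector in $\R^M$, and
\[
X(\tau)=\frac1{\sqrt k}\sum_{i=1}^k\tau_i\xi_i\in\R^M .
\]
We shall use the bounds
\begin{equation}\label{eq:logcosh}
\frac{y^2}2-\frac{y^4}{12}\le\log\cosh y\le\frac{y^2}2,\qquad y\in\R,
\end{equation}
which follow by integrating $1-y^2\le1-\tanh^2y\le1$ twice.

The next lemma is the classical variational bound with a Gaussian trial measure. Upper and lower bounds on the Hopfield free energy that match as $M/N\to0$ go back at least to \cite{Koch}.

\begin{lemma}\label{lem:lower}
For every realization of the patterns and all $\beta,t>0$,
\[
\log Z_N(\beta)\ge\frac M2\big(\log t+1-(1-\beta)t\big)-\frac{\beta^2t^2M^2}{4N}.
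\]
\end{lemma}

\begin{proof}
Write $e^{\beta U}=\E_g\exp(\sqrt{\beta N}\,g\cdot m_N)$, average over the spins, and substitute $\sqrt t\,g$ for $g$:
\begin{align*}
Z_N(\beta)&=\E_g\prod_{i=1}^N\cosh\big(\sqrt{\beta/N}\,g\cdot\xi_i\big)\\
&=t^{M/2}\,\E_g\Big[e^{(1-t)\|g\|^2/2}\prod_{i=1}^N\cosh\big(\sqrt{\beta t/N}\,g\cdot\xi_i\big)\Big].
\end{align*}
Whatever the patterns are, each $g\cdot\xi_i$ has law $\mathcal N(0,M)$. So Jensen's inequality and \eqref{eq:logcosh} give
\[
\log Z_N(\beta)\ge\frac M2\log t+\frac{(1-t)M}2+N\Big(\frac{\beta tM}{2N}-\frac{3\beta^2t^2M^2}{12N^2}\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:break}]
As in \cite{Loewe}, we separate the two measures by the size of $\|X\|^2$. Let $v=1+\beta\rho/(1-\beta)$, fix $a\in(1,v)$, and put
\[
A=\{\tau:\|X(\tau)\|^2\le aM\}.
\]
For fixed $\sigma$, the $M$ pairs $\big(X^\nu(\sigma_1,\dots,\sigma_k),\sqrt N\,m_N^\nu(\sigma)\big)$ are independent copies of $(x,s)$, where $x=k^{-1/2}\sum_{i=1}^k\varepsilon_i$. Since $\E x^2=1$ and $\operatorname{Var}(x^2)\le2$, Chebyshev's inequality gives
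\[
\E\,\pi^{\otimes k}(A^c)\le\frac2{(a-1)^2M}\longrightarrow0 .
\]

Next, Lemma~\ref{lem:lower} with $t=1/(1-\beta)$ and $M/N\to0$ show that $Z_N(\beta)\ge(1-\beta)^{-M/2}e^{-o(M)}$, uniformly in the patterns. Let $\theta=1/a-1/v>0$. From $\mathbf 1_A\le e^{\theta(aM-\|X\|^2)/2}$ we obtain
\begin{equation}\label{eq:chernoff}
\E\,\mu_N^{(k)}(A)\le\Big[e^{o(1)}\sqrt{1-\beta}\;e^{\theta a/2}\;\E\,e^{(\beta s^2-\theta x^2)/2}\Big]^M .
\end{equation}
By the central limit theorem, $(x,s)$ converges in law to a centered Gaussian pair with unit variances and covariance $\sqrt\rho$. The variables $e^{\beta s^2/2}$ are uniformly integrable, by \eqref{eq:zbound} with any $\gamma\in(\beta,1)$. Therefore
\[
\E\,e^{(\beta s^2-\theta x^2)/2}\longrightarrow
\big((1-\beta)(1+\theta)+\beta\theta\rho\big)^{-1/2}
=\big((1-\beta)(1+\theta v)\big)^{-1/2}.
\]
Since $\theta a=1-a/v$ and $1+\theta v=v/a$, the bracket in \eqref{eq:chernoff} tends to $\big(\frac av\,e^{1-a/v}\big)^{1/2}<1$. As $M\to\infty$, this gives $\E\,\mu_N^{(k)}(A)\to0$, and so
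\[
\E\,\TV\big(\mu_N^{(k)},\pi^{\otimes k}\big)\ge\E\,\pi^{\otimes k}(A)-\E\,\mu_N^{(k)}(A)\longrightarrow1 .
\]
The distance is at most $1$, so it tends to $1$ in probability.
\end{proof}

\section{Proof of Theorem~\ref{thm:crit}}

\begin{proof}[Proof of Theorem~\ref{thm:crit}]
There is $\kappa>0$ with $y^2/2-\log\cosh y\ge\kappa\min(y^2,y^4)$ for all $y$. Indeed, the ratio of $y^2/2-\log\cosh y$ to $\min(y^2,y^4)$ is continuous and positive for $y\ne0$, with limits $1/12$ at $0$ and $1/2$ at infinity. We may assume $N\ge\max(4,\kappa^{-2})$, since smaller $N$ are covered by enlarging $C$.

Define $\gamma$ by $1/\gamma=1-N^{-1/2}$, so that $\gamma-1\ge N^{-1/2}$. By \eqref{eq:z} and the substitution $y=N^{-1/4}w$,
\begin{align*}
z_N(\gamma)&=\sqrt{\frac N{2\pi\gamma}}\int_\R e^{-Ny^2/(2\gamma)}\cosh^N(y)\,dy\\
&\le N^{1/4}\int_\R\exp\Big(\frac{w^2}2-\min(w^2,\kappa w^4)\Big)\,dw=:C_1N^{1/4},
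\end{align*}
where we used $\kappa\sqrt N\ge1$. The constant $C_1$ is finite and absolute. Lemma~\ref{lem:lower} with $\beta=1$ and $t=\sqrt{N/M}$ gives $\log Z_N(1)\ge\frac M4\log\frac NM$. The terms in $\log N$ thus cancel in Lemma~\ref{lem:energy}, and we are left with
\[
\E\langle U\rangle\le\sqrt N\,M\Big(\log C_1+\frac14\log M\Big).
\]
Lemma~\ref{lem:TV} and Markov's inequality complete the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:critbreak}}

Let $\beta=1$. As in \cite{PF,Loewe}, consider the symmetric probability measure $Q_N$ on $\R^M$ with density proportional to $e^{\Phi}$, where
\[
\Phi(u)=\sum_{i=1}^N\log\cosh(u\cdot\xi_i)-\frac N2\|u\|^2 .
\]
We have $e^{U(\sigma)}=\E_g\exp(\sum_i\sigma_i\,u\cdot\xi_i)$ with $u=g/\sqrt N$. Averaging over $\sigma_{k+1},\dots,\sigma_N$, dividing by $Z_N(1)$ and symmetrizing in $u$, we find
\begin{equation}\label{eq:mixture}
L_N(\tau)=\int\frac{\cosh\big(\sqrt k\,u\cdot X(\tau)\big)}{\prod_{i=1}^k\cosh(u\cdot\xi_i)}\,Q_N(du).
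\end{equation}

\begin{lemma}\label{lem:spread}
Let $r=\frac12(M^2N)^{-1/4}$. For every realization of the patterns, $Q_N(\|u\|>r)\ge1/3$.
\end{lemma}

\begin{proof}
Let $B=\{\|u\|\le r\}$ and $q(u)=\frac12\sum_{i=1}^N(u\cdot\xi_i)^2-\frac N2\|u\|^2$. On $2B$ we have $(u\cdot\xi_i)^4\le M^2(2r)^4=1/N$, so $q-\frac1{12}\le\Phi\le q$ there by \eqref{eq:logcosh}. The quadratic form $q$ has trace zero, whence $\int_Bq=0$. Also $e^{4q}\ge e^q(1+3q)\ge e^q+3q$. Since $q(2u)=4q(u)$, it follows that
\[
\int_{2B}e^\Phi\ge e^{-1/12}\,2^M\int_Be^{4q}\ge2e^{-1/12}\int_Be^q\ge\frac32\int_Be^\Phi .
\]
Thus $Q_N(B)\le2/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critbreak}]
As $M$ is fixed, we may take the $\xi_i$ from a single infinite i.i.d.\ sequence. By the law of large numbers, $\widehat\Sigma_k=\frac1k\sum_{i=1}^k\xi_i\xi_i^\top\to I_M$ almost surely. Fix a realization for which this holds, and let
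\[
D=\{\tau:\|X(\tau)\|\le1/2\}.
\]
Under $\pi^{\otimes k}$, the vector $X$ has covariance $\widehat\Sigma_k$ and is a sum of independent centered vectors of norm $\sqrt{M/k}$. Lindeberg's central limit theorem gives $\pi^{\otimes k}(D)\to p$, where $p>0$ is the probability that $\|g\|\le1/2$.

For large $N$ we have $\widehat\Sigma_k\ge\frac12I_M$. The function $t\mapsto\cosh\sqrt t=\sum_jt^j/(2j)!$ is convex on $[0,\infty)$, so by Jensen's inequality
\[
\prod_{i=1}^k\cosh(u\cdot\xi_i)=\E_\pi\cosh\big(\sqrt k\,u\cdot X\big)
\ge\cosh\sqrt{k\,u^\top\widehat\Sigma_ku}\ge\cosh\big(\sqrt{k/2}\,\|u\|\big).
\]
For $\tau\in D$, the integrand in \eqref{eq:mixture} is therefore at most $\varphi(\sqrt k\,\|u\|)$, where
\[
\varphi(y)=\frac{\cosh(y/2)}{\cosh(y/\sqrt2)}.
\]
We have $\varphi(0)=1$, and $\varphi$ is strictly decreasing on $[0,\infty)$, as its logarithmic derivative shows. Lemma~\ref{lem:spread} now gives $1-L_N(\tau)\ge\frac13\big(1-\varphi(\sqrt k\,r)\big)$ for all $\tau\in D$. Since $\sqrt k\,r\to\frac12\sqrt{c/M}$, we conclude from \eqref{eq:TV} that, almost surely,
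\[
\liminf_{N\to\infty}\TV\big(\mu_N^{(k)},\pi^{\otimes k}\big)\ge\frac p3\Big(1-\varphi\big(\tfrac12\sqrt{c/M}\big)\Big)>0 .
\]
The theorem follows with $b$ equal to half of this deterministic lower bound.
\end{proof}

\end{document}
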